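\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\algrenewcommand\algorithmicrequire{\textbf{Input:}}
\algrenewcommand\algorithmicensure{\textbf{Output:}}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\Lo}{\mathcal{L}}
\newcommand{\kk}{\Bbbk}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\ab}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\pb}{\mathbf{p}}
\DeclareMathOperator{\trdeg}{trdeg}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\lc}{lc}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
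\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Polynomial Loop Invariants with Few Terms and Arbitrary Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A polynomial invariant of a loop is an equation satisfied by every state that the loop reaches. For loops with arbitrary polynomial assignments, the known complete methods need a bound on the degree of the invariants. In particular, Bayarmagnai, Mohammadi and Pr\'ebet describe the invariants of bounded degree, for all initial values at once, as the kernel of a polynomial matrix. We replace the bound on the degree by a bound $t$ on the number of terms.

Consider a single-path loop with $n$ variables and assignments of degree at most $D$. For real coefficients and initial values, we show that the invariants supported on any $t$ monomials form the kernel of an explicit matrix, whose number of rows is computable from $n,D,t$ alone. For rational coefficients and initial values of bit size at most $h$, we show that every invariant with at most $t$ terms lies in the radical of the ideal generated by the invariants with at most $C$ terms and degree at most $Ch^{n-1}$. Here $C$ is computable from $n,D,t$, and the exponent $n-1$ is optimal. This gives an algorithm that outputs finitely many invariants implying all invariants with at most $t$ terms, whatever their degree. It runs in polynomial time when $n,D,t$ are fixed. We give no explicit estimate for the constants.
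\end{abstract}

\section{Introduction}

To verify a program with a loop, one looks for assertions that stay true however many times the body is executed. We study assertions given by polynomial equations, for the single-path loop
\begin{center}
\fbox{\begin{minipage}{0.45\linewidth}
\begin{algorithmic}
\State $\xb=\ab$
\While{true}
\State $\xb\gets F(\xb)$
\EndWhile
\end{algorithmic}
\end{minipage}}
\end{center}
where $\xb=(x_1,\dots,x_n)$ and $F=(f_1,\dots,f_n)$ is a polynomial map. We denote this loop by $\Lo(\ab,F)$, or by $\Lo$. Guards are added in Section~\ref{sec:guards}. An \emph{invariant} of $\Lo$ is a polynomial in $\C[\xb]$ that vanishes on the orbit $\{F^k(\ab)\mid k\in\N\}$, where $F^k$ is the $k$th iterate and $0\in\N$. The invariants form a radical ideal $I_\Lo$.

The ideal $I_\Lo$ is computable when $F$ is affine or solvable \cite{HOPW,Kov,RCK}. No algorithm is known for general $F$, and complete methods restrict the degree of the invariants \cite{MOS,BMP,BMP2}. The main theorem of Bayarmagnai, Mohammadi and Pr\'ebet \cite[Theorem~3.5]{BMP} does this uniformly in the initial value. From a map $F$ over $\Q$ and an integer $d$, it computes a polynomial matrix $A$ such that, for every $\ab\in\Q^n$, the kernel of $A(\ab)$ is the space of invariants of degree at most $d$. However, even for a fixed map, no value of $d$ captures all the short invariants.

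\begin{example}\label{ex:intro}
Let $F=(x_1^2,\;x_2^2-2x_2+2)$ and $\ab=(2,\,1+2^m)$ with $m\ge1$. Each iteration squares both $x_1$ and $x_2-1$. The orbit is therefore an infinite subset of the irreducible curve $x_2-1-x_1^m=0$, and this trinomial generates $I_\Lo$. A search in degree at most $d$ finds nothing once $m>d$.
\end{example}

We fix some terminology. The \emph{bit size} of a fraction $u/v$ in lowest terms is $1+\log_2\max(|u|,|v|)$. The bit size of a pair $(F,\ab)$ defined over $\Q$ is the largest bit size of a coefficient of $F$ or a coordinate of $\ab$. We write $\V(g)$ for the zero set in $\R^n$ of a real polynomial $g$. We give $\R^n$ the Zariski topology, which is induced by that of $\C^n$. The dimension and the function field of an irreducible closed subset of $\R^n$ are those of its closure in $\C^n$. The letters $n,D,t,q,h$ denote positive integers.

The objects of this paper are the following.

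\begin{definition}
A polynomial is \emph{$t$-sparse} if it has at most $t$ monomials; its degree is arbitrary. A set $\mathcal B$ of invariants of $\Lo$ is \emph{$t$-complete} if every $t$-sparse invariant of $\Lo$ lies in $\sqrt{\langle\mathcal B\rangle}$, that is, vanishes at every common complex zero of $\mathcal B$.
\end{definition}

\noindent\textbf{Our contributions.} Let $F$ be any polynomial map of degree at most $D$ in $n$ variables.
\begin{enumerate}[label=(\arabic*)]
\item For real $F$ and $\ab$, the invariants supported on any $t$ monomials form the kernel of an explicit polynomial matrix evaluated at $\ab$. Its number of rows is computable from $n,D,t$ and does not depend on the monomials (Theorem~\ref{thm:matrix}). Taking all monomials of degree at most $d$ recovers \cite[Theorem~3.5]{BMP}.
\item For rational $(F,\ab)$ of bit size at most $h$, the $C$-sparse invariants of degree at most $Ch^{n-1}$ form a $t$-complete set, where $C$ is computable from $n,D,t$ (Theorem~\ref{thm:degree}). This is our main result. The exponent $n-1$ cannot be lowered, even for $D=t=2$ (Proposition~\ref{prop:optimal}).
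\item For rational $(F,\ab)$, Algorithm~\ref{alg:sparse} computes a finite $t$-complete set of invariants. It takes polynomial time for fixed $n,D,t$ (Theorem~\ref{thm:algorithm}).
\end{enumerate}
The constants come from terminating searches whose length we do not estimate, so we make no claim of practical efficiency. A $t$-complete set implies the $t$-sparse invariants, but it does not list them, and it need not generate $I_\Lo$.

\medskip
\noindent\textbf{Related works.}
Invariants of bounded degree for polynomial programs were computed by M\"uller-Olm and Seidl \cite{MOS}. The extended version \cite{BMP2} of \cite{BMP} treats branching loops, and allows any prescribed finite-dimensional space of candidate polynomials. Bounds for the chains of ideals and varieties behind these methods appear in \cite{Sei,NY,BDSW}, and all depend on the degree of the candidates. The $t$-sparse polynomials lie in no finite-dimensional space, so these results do not cover them.

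M\"ullner, Moosbrugger and Kov\'acs \cite{MMK} reduce point-to-point reachability for polynomial maps, and hence the Skolem problem, to the computation of $I_\Lo$. A decision procedure for the Skolem problem has recently been announced \cite{Sko}. It concerns linear recurrences, and we do not use it. For certain monomial maps, Ostafe and Sha \cite{OS} bound the number of orbit points on a hypersurface in terms of its number of monomials. For an ideal given by generators, containment of a binomial is decidable \cite{JKK}, while containment of a trinomial is not \cite{BHK}. In our setting no generators of $I_\Lo$ are available.

Our proofs use the fewnomial bounds of Khovanskii \cite{Kho} and of Gabrielov and Vorobjov \cite{GV}, Ax's theorem \cite{Ax}, and the theorem of Evertse and Zannier on unit equations in function fields \cite{EZ}. Bounding a chain from the growth of its terms is an idea of Seidenberg \cite{Sei}, which Novikov and Yakovenko \cite{NY} applied to varieties by counting components. Combining Ax's theorem with logical compactness to get uniformity in the exponents is the method behind Zilber's weak form of the conjecture on intersections with tori \cite{Zil}; see also \cite{BMZ}. The bound $Ch^{n-1}$ has the same shape as the classical bounds for multiplicative relations among algebraic numbers \cite{LvdP}.

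\section{Computing invariant sets of sparse equations}

Following \cite{BMP}, the \emph{invariant set} of a map $F$ and a set $X$ is $S_{(F,X)}=\bigcap_{k\ge0}F^{-k}(X)$. We show that, over the reals, the number of preimages needed in this intersection can be bounded without bounding the degree of the equations of $X$. Composition with $F$ does not preserve sparsity, so we work in a larger class.

\begin{definition}
A polynomial has \emph{format $q$} if it can be written as
\[
\sum_{i=1}^q c_i\prod_{j=1}^q p_{ij}^{\,e_{ij}},
\]
with $c_i\in\R$, polynomials $p_{ij}\in\R[\xb]$ of degree at most $q$, and arbitrary exponents $e_{ij}\in\N$. A subset of $\R^n$ has \emph{format $q$} if it is the common zero set of at most $q$ polynomials of format $q$.
\end{definition}

Format $q$ implies every larger format. A real $t$-sparse polynomial has format $\max(n,t)$, and a real polynomial of degree at most $q$ has format $q$. If $X$ and $X'$ have formats $q$ and $q'$, then $X\cap X'$ has format $q+q'$. If $F$ is real of degree at most $D$, then $F^{-1}(X)\subseteq\R^n$ has format $qD$.

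We use the following known result.

\begin{theorem}[Khovanskii; Gabrielov--Vorobjov]\label{thm:pfaff}
Let $\ell_1,\dots,\ell_r$ be real linear forms on $\R^m$. Consider $s$ real polynomials of degree at most $q$ in the coordinates and in $\exp\ell_1,\dots,\exp\ell_r$. Their common zero set in $\R^m$ is a union of connected real analytic submanifolds, whose number is bounded by a computable function of $m,r,s,q$.
\end{theorem}

Indeed, the $\exp\ell_i$ form a Pfaffian chain of order $r$ and degree $1$, whatever the coefficients of the $\ell_i$. By \cite{GV}, the zero set has a partition into nonsingular semi-Pfaffian strata, with computable bounds on their number and on the number and degrees of their defining functions. Khovanskii's bound \cite{Kho} then applies to the connected components of each stratum. Both results are surveyed in \cite{GV2}.

\begin{lemma}\label{lem:components}
There is a computable function $\Delta(n,q)$ that bounds the number of irreducible components of every subset of $\R^n$ of format $q$.
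\end{lemma}

\begin{proof}
Let $X$ have format $q$. Its equations involve at most $q^3$ polynomials $p_{ij}$. For each of them, choose a sign $\varepsilon_{ij}\in\{-1,0,1\}$ and introduce a real variable $z_{ij}$. The part of $X$ on which these signs occur is the projection of the set obtained by replacing each equation of $X$ with
\[
p_{ij}(\xb)=\varepsilon_{ij}\exp z_{ij}\quad\text{for all }i,j,\qquad
\sum_i c_i\Big(\prod_j\varepsilon_{ij}^{e_{ij}}\Big)\exp\Big(\sum_j e_{ij}z_{ij}\Big)=0,
\]
where $0^0=1$. The exponents $e_{ij}$ now affect only the coefficients. By Theorem~\ref{thm:pfaff}, $X$ is a union of a computably bounded number of projections of connected analytic manifolds. If a product of two polynomials vanishes on such a manifold, then so does one factor. Each projection is therefore irreducible.
\end{proof}

\begin{lemma}\label{lem:chain}
Given $n$ and an algorithm for a sequence $q_0,q_1,\dots$, one can compute an integer $N$ such that there is no chain $X_0\supsetneq X_1\supsetneq\dots\supsetneq X_N$ in $\R^n$ with each $X_j$ of format $q_j$.
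\end{lemma}

\begin{proof}
For a closed set $X$, let $\nu(X)\in\N^{n+1}$ list its numbers of irreducible components of dimension $n,n-1,\dots,0$. Let $X'\subsetneq X$ be closed, and let $e$ be the largest dimension of a component of $X$ not contained in $X'$. Every component of $X'$ of dimension at least $e$ is a component of $X$. The components of $X$ of dimension greater than $e$ are kept, and at least one of dimension $e$ is lost. Thus $\nu(X')<\nu(X)$ lexicographically.

Consider the finite, strictly decreasing sequences in $\N^{n+1}$ whose $j$th term has entries at most $\Delta(n,q_j)$. They form a computable, finitely branching tree. It has no infinite branch, because the lexicographic order is a well-order. By K\"onig's lemma it is finite, and exhaustive search finds its depth. By Lemma~\ref{lem:components}, this depth bounds the length of the chains in the statement.
\end{proof}

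\begin{proposition}\label{prop:stable}
From $n,D,q$ one can compute $N\ge1$ such that
\[
S_{(F,X)}=\bigcap_{0\le k<N}F^{-k}(X)
\]
for every real polynomial map $F$ of degree at most $D$ and every $X\subseteq\R^n$ of format $q$. In particular, $S_{(F,X)}$ has format $NqD^N$.
\end{proposition}

\begin{proof}
The set $X_j=\bigcap_{k\le j}F^{-k}(X)$ has format $q_j=(j+1)qD^j$. Let $N$ be given by Lemma~\ref{lem:chain}, so that $X_j=X_{j+1}$ for some $j<N$. Since $X_{i+1}=X\cap F^{-1}(X_i)$ for all $i$, the chain is constant from $X_j$ on.
\end{proof}

\section{Generating sparse loop invariants}

For $u\in\Z^n$ we write $\xb^u=x_1^{u_1}\cdots x_n^{u_n}$, and $u=u^+-u^-$ with $u^+,u^-\in\N^n$ of disjoint supports. For $J\subseteq\{1,\dots,n\}$ we regard $\Z^J$ as a subgroup of $\Z^n$.

\subsection{The general case}

We first leave the initial value free.

\begin{theorem}\label{thm:matrix}
From $n,D,t$ one can compute an integer $N=N(n,D,t)$ with the following property. Let $F$ be a real polynomial map of degree at most $D$, let $U\subset\N^n$ have at most $t$ elements, and put
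\[
A_U(\xb)=\Big(F^k(\xb)^{u}\Big)_{0\le k<N,\ u\in U}.
\]
Then, for every $\ab\in\R^n$, the invariants of $\Lo(\ab,F)$ supported on $U$ are
\[
\Big\{\sum_{u\in U}c_u\xb^{u}\ \Big|\ (c_u)_{u\in U}\in\ker A_U(\ab)\Big\}.
\]
\end{theorem}

\begin{proof}
Take $N$ from Proposition~\ref{prop:stable} with $q=\max(n,t)$, and let $g=\sum_uc_u\xb^u$. By separating real and imaginary parts, we may assume that $g$ is real. Then $g$ is an invariant exactly when $\ab\in S_{(F,\V(g))}$. This holds exactly when $g(F^k(\ab))=0$ for all $k<N$, which is the stated linear system.
\end{proof}

\begin{remark}
The same proof covers a loop that chooses nondeterministically among real maps $F_1,\dots,F_e$ of degree at most $D$. One uses $X_{j+1}=X\cap\bigcap_iF_i^{-1}(X_j)$ and $q_j=(j+1)e^jqD^j$. The rows are then indexed by the compositions of fewer than $N$ maps, and $N$ also depends on $e$. The rest of the paper concerns a single map.
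\end{remark}

Theorem~\ref{thm:matrix} handles every support, but there are infinitely many supports. Reducing to finitely many takes the rest of this section.

\subsection{Sparse relations on invariant varieties}

Suppose that a sparse polynomial vanishes on an irreducible variety which a polynomial map sends dominantly to itself, and that no proper subsum vanishes there. Let $y$ be the ratio of two of its terms. We show that a suitable iterate of the map multiplies $y$ by an algebraic function from a finite list, and that the list does not depend on the exponents. To get this independence, we keep only a differential equation satisfied by $y$, in which the exponents are arbitrary constants.

\begin{definition}\label{def:config}
A \emph{configuration of type $(n,D,t)$} consists of
\begin{itemize}
\item a field $K$ of characteristic zero, a derivation $\partial$ of $K$ with field of constants $\kk$, and a field endomorphism $\sigma$ of $K$ that fixes $\kk$ pointwise;
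\item a polynomial map $G$ in $n$ variables of degree at most $D$, whose coefficient vector $\theta$ has entries in $\kk$;
\item a set $J\subseteq\{1,\dots,n\}$, an integer $1\le s<t$, vectors $\xi\in K^n$ and $y\in(K^*)^s$, and constants $w_{ij}\in\kk$ for $1\le i\le s$ and $j\in J$.
\end{itemize}
These data must satisfy:
\begin{enumerate}[label=(C\arabic*)]
\item $\sigma\xi=G(\xi)$, and $\xi_j\ne0$ for $j\in J$;
\item $\displaystyle\frac{\partial(\sigma^ky_i)}{\sigma^ky_i}=\sum_{j\in J}w_{ij}\frac{\partial(\sigma^k\xi_j)}{\sigma^k\xi_j}$ for all $i$ and all $k\ge0$;
\item $y_1+\dots+y_s=1$, and no nonempty subsum of the $y_i$ is zero.
\end{enumerate}
\end{definition}

We do not require $\sigma$ and $\partial$ to commute. Recall that $\kk$ is algebraically closed in $K$. We need two known results.

\begin{theorem}[Ax {\cite[Theorem~3]{Ax}}]\label{thm:ax}
In a differential field of characteristic zero with constants $\kk$, suppose that $\partial\ell_i=\partial z_i/z_i$ for $i=1,\dots,m$, where $m\ge1$. If $z_1,\dots,z_m$ are multiplicatively independent modulo $\kk^*$, then $\trdeg_\kk\kk(\ell_1,\dots,\ell_m,z_1,\dots,z_m)\ge m+1$.
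\end{theorem}

\begin{theorem}[Evertse--Zannier \cite{EZ}]\label{thm:ez}
Let $L\subseteq L'$ be fields of characteristic zero, with $L$ algebraically closed. Let $\mathcal H$ be a subgroup of $(L'^*)^s$ that contains $(L^*)^s$, with $\mathcal H/(L^*)^s$ of finite rank. Then the solutions in $\mathcal H$ of $y_1+\dots+y_s=1$ without a vanishing nonempty subsum lie in finitely many cosets of $(L^*)^s$.
\end{theorem}

The statement in \cite{EZ} omits the cases where $s=1$ or the rank is zero, which are immediate.

Fix a configuration. Let $\Gamma=(K^*/\kk^*)\otimes\Q$, and write $[z]$ for the class of $z\in K^*$. Then $\Gamma$ is a module over the polynomial ring $\Q[\sigma]$. Likewise $\kk\otimes_\Q\Gamma$ is a module over $\kk[\sigma]$, with $\sigma$ acting on the second factor. Define the $\kk$-linear map
\[
\lambda:\kk\otimes_\Q\Gamma\to K,\qquad c\otimes[z]\mapsto c\,\partial z/z .
\]

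\begin{lemma}\label{lem:kernel}
Let $E$ be a field with $\kk\subseteq E\subseteq K$, and let $\Gamma_E$ be the span of the classes of the elements of $E^*$. Then the kernel of $\lambda$ on $\kk\otimes\Gamma_E$ has dimension at most $\trdeg_\kk E$.
\end{lemma}

\begin{proof}
It suffices to bound the dimension $\kappa$ of the kernel on the span of independent classes $[z_1],\dots,[z_m]$, with $m\ge1$ and $z_i\in E^*$. The image of this span has dimension $m-\kappa$. Choose primitives of a basis of the image in a differential extension of $K$ with the same constants. Such an extension exists, since adjoining a transcendental primitive of an element that has no primitive creates no new constants. Each $\partial z_i/z_i$ now has a primitive $\ell_i$ in the $\kk$-span of these $m-\kappa$ elements. Theorem~\ref{thm:ax} gives $m+1\le\trdeg_\kk E+m-\kappa$.
\end{proof}

\begin{proposition}\label{prop:rigid}
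For every configuration there is $r\ge1$ such that, for each $i$:
\begin{enumerate}[label=(\alph*)]
\item $\sigma^ry_i/y_i$ is algebraic over $\Q(\theta,\xi)$;
\item either $\sigma^ry_i=y_i$, or the family formed by $1$ and the $w_{ij}$, $j\in J$, is linearly dependent over $\Q$.
\end{enumerate}
Every positive multiple of such an $r$ has the same properties.
\end{proposition}

\begin{proof}
Put $L=\Q(\theta,\xi)$, so that $\sigma L\subseteq L$ by (C1). The last assertion follows from the identity $\sigma^{rm}y_i/y_i=\prod_{k<m}\sigma^{rk}(\sigma^ry_i/y_i)$. Hence we may prove (a) and (b) with different values of $r$.

Let $\Omega\subseteq\Gamma$ be the $\Q[\sigma]$-submodule generated by the $[\xi_j]$ with $j\in J$. Let $\Omega'$ be generated by $\Omega$ and the $[y_i]$, and put $M=\Omega'/\Omega$. These are finitely generated modules over a principal ideal domain, and $\Omega\subseteq\Gamma_{\kk(\xi)}$.

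\smallskip
\emph{Step 1: $M$ is a torsion module.}
Let $\mathcal G\subseteq K^*$ be the group generated by $\kk^*$, all $\sigma^k\xi_j$ with $j\in J$, and all $\sigma^ky_i$. Choose $z_1,\dots,z_\rho\in\mathcal G$ whose classes form a basis of the free module $M/M_{\rm tor}$. Let $E$ be the field generated over $\kk(\xi)$ by the elements of $\mathcal G$ whose class in $M$ is torsion. Then $\sigma E\subseteq E$, and $\trdeg_\kk E\le n+\dim_\Q M_{\rm tor}<\infty$.

We claim that the elements $\sigma^kz_l$, for $k\ge0$ and $1\le l\le\rho$, are algebraically independent over $E$. Suppose that those with $k<k_0$ are dependent. Applying powers of $\sigma$ shows that each block of $k_0$ consecutive shifts is dependent. So the field $E_m$ generated over $E$ by the $\sigma^kz_l$ with $k<mk_0$ satisfies
\[
\trdeg_\kk E_m\le\trdeg_\kk E+mk_0\rho-m .
\]
On the other hand, (C2) provides $\eta_l\in\kk\otimes\Omega$ such that $\sigma^k(1\otimes[z_l]-\eta_l)\in\ker\lambda$ for all $k\ge0$. For $k<mk_0$ these elements lie in $\kk\otimes\Gamma_{E_m}$. They are linearly independent over $\kk$, because their images in $\kk\otimes M$ are. Lemma~\ref{lem:kernel} gives $\trdeg_\kk E_m\ge mk_0\rho$, a contradiction for large $m$. This proves the claim.

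By the choice of the $z_l$, there is $m\ge1$ such that each $y_i^m$ is an element of $E^*$ times a Laurent monomial in the $\sigma^kz_l$. Fix $m$th roots of the $\sigma^kz_l$ in an algebraic closure $\overline K$. They are algebraically independent over $\overline E$. We have $y_i=e_i\mu_i$, where $e_i\in\overline E$ and $\mu_i$ is a Laurent monomial in these roots. Comparing coefficients in $\sum_iy_i=1$ shows that the $y_i$ with $\mu_i\neq1$ have sum zero. By (C3) there are none. Thus every $[y_i]$ is torsion in $M$.

\smallskip
\emph{Step 2: proof of (a).}
By Step 1 there is a nonzero $P\in\Z[\sigma]$ such that, in multiplicative notation, $y_i^{P}\in\kk^*L^*$ for all $i$. Since $\sigma$ fixes $\kk$, we get $y_i^{(\sigma-1)P}\in L^*$. So the vectors $\sigma^ky$, $k\ge0$, generate a group of finite rank modulo $(\overline L{}^*)^s$. Each of them satisfies (C3). By Theorem~\ref{thm:ez}, two of them lie in the same coset. Thus there are $k\ge0$ and $r\ge1$ such that every $\sigma^k(\sigma^ry_i/y_i)$ is algebraic over $L$.

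The fields $\sigma^kL\subseteq L$ are isomorphic and of finite transcendence degree over $\Q$, so $L$ is algebraic over $\sigma^kL$. Hence $\sigma^k(\sigma^ry_i/y_i)$ is algebraic over $\sigma^kL$. As $\sigma^k$ is injective, (a) follows.

\smallskip
\emph{Step 3: proof of (b).}
We may assume that, for some $i$, the family formed by $1$ and the $w_{ij}$ is linearly independent over $\Q$. Choose a nonzero $P\in\Q[\sigma]$ with $P[y_i]\in\Omega$, and put
\[
\eta=1\otimes P[y_i]-\sum_{j\in J}w_{ij}\otimes P[\xi_j]\ \in\ \kk\otimes\Omega .
\]
By (C2), every $\sigma^k\eta$ lies in $\ker\lambda$. By Lemma~\ref{lem:kernel} for the field $\kk(\xi)$, these elements span a space of dimension at most $n$. So $\eta$ is torsion, and its image in the free $\kk[\sigma]$-module $\kk\otimes(\Omega/\Omega_{\rm tor})$ is zero. The independence assumption now forces $P[\xi_j]\in\Omega_{\rm tor}$ for all $j\in J$. Hence $\Omega$ is torsion. By Step 1 so is $\Omega'$, and therefore $\dim_\Q\Omega'<\infty$.

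We can thus apply Theorem~\ref{thm:ez} over $\overline\kk$. It gives $k\ge0$ and $r\ge1$ with $\sigma^k(\sigma^ry_l/y_l)\in\overline\kk\cap K=\kk$ for all $l$. Since $\sigma$ is injective and fixes $\kk$, we have $\sigma^ry_l=\gamma_ly_l$ with $\gamma_l\in\kk^*$. Then $\sum_l\gamma_l^my_l=1$ for all $m\ge0$. By Vandermonde's determinant, for each $\gamma\ne1$ the $y_l$ with $\gamma_l=\gamma$ have sum zero. By (C3), all $\gamma_l$ equal $1$.
\end{proof}

Compactness makes this proposition uniform and effective. Let $\Theta$ be a tuple of variables standing for $\theta$. For $0\ne P\in\Z[\Theta,\xb,Y]$, let $\lc P\in\Z[\Theta,\xb]$ be its leading coefficient in $Y$.

\begin{corollary}\label{cor:uniform}
From $n,D,t$ one can compute positive integers $r$ and $R$, and then, for any given $N$, a finite set $\mathcal P\subset\Z[\Theta,\xb,Y]\setminus\{0\}$, with the following properties. In every configuration of type $(n,D,t)$, for each $i$:
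\begin{enumerate}[label=(\alph*)]
\item for each $0\le k<N$ there is $P\in\mathcal P$ with $(\lc P)(\theta,\xi)\ne0$ and $P(\theta,\xi,\sigma^{rk}y_i/y_i)=0$;
\item either $\sigma^ry_i=y_i$, or $\beta_0+\sum_{j\in J}\beta_jw_{ij}=0$ for some integers $\beta_0,\beta_j$ of absolute value at most $R$, not all zero.
\end{enumerate}
\end{corollary}

\begin{proof}
Fix one of the finitely many pairs $(J,s)$. Add to the language of fields function symbols for $\partial,\sigma$ and constant symbols for $\theta,\xi,y,w_{ij}$. The configurations are then the models of a computable set of first-order axioms, in which (C2) contributes one axiom for each $k$.

For $\nu\ge1$, let $\varphi_\nu$ say that Proposition~\ref{prop:rigid} holds for some $r\le\nu$ with witnesses of size at most $\nu$. For (a), a witness is an annihilating polynomial $P\in\Z[\Theta,\xb,Y]$ with $(\lc P)(\theta,\xi)\ne0$, whose degree and coefficients are bounded by $\nu$. For the second alternative of (b), it is a nontrivial integer relation with coefficients bounded by $\nu$. There are finitely many possible witnesses, so $\varphi_\nu$ is a first-order sentence. It implies $\varphi_{\nu+1}$, and every model satisfies some $\varphi_\nu$.

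By the compactness theorem, a single $\varphi_\nu$ holds in all models. By the completeness theorem, we find such a $\nu$ by enumerating the formal consequences of the axioms. Take the largest $\nu$ over all pairs $(J,s)$, and set $r=\nu!$ and $R=\nu$. Then (b) holds.

By the last assertion of Proposition~\ref{prop:rigid}, all the elements $\sigma^{rk}y_i/y_i$ are algebraic over $\Q(\theta,\xi)$ in every model. Given $N$, the same search therefore finds a bound on the size of witnesses for (a). Let $\mathcal P$ consist of all nonzero polynomials within that bound.
\end{proof}

\subsection{Loops with given initial value}

We now use the arithmetic of a rational orbit to bound the exponents. We begin with a standard fact from integer programming; compare \cite[Chapter~17]{Sch}.

\begin{lemma}\label{lem:small}
Let $A$ be an integer matrix of rank $\rho$ with $m$ columns, and let $z\in\N^m$. Suppose that the entries of $A$ and $Az$ have absolute value at most $H$, where $H\ge1$. Then $z=z_0+z_1+\dots+z_l$, where all $z_i\in\N^m$ have entries at most $(2m+1)\rho!H^\rho$, and $z_1,\dots,z_l\in2\Z^m\cap\ker A$.
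\end{lemma}

\begin{proof}
Consider the pointed polyhedron $\{v\in\R^m\mid v\ge0,\ Av=Az\}$. By Cramer's rule, its vertices have entries at most $\rho!H^\rho$. Also, the extreme rays of its recession cone have generators in $2\N^m$ with entries at most $2\rho!H^\rho$. By Carath\'eodory's theorem, $z=v+\sum_j\mu_jr_j$, where $v$ is a convex combination of vertices, the $r_j$ are at most $m$ such generators, and $\mu_j\ge0$. Take $\lfloor\mu_j\rfloor$ copies of each $r_j$, and let $z_0$ be the remainder.
\end{proof}

For $\Pi\subseteq\Q^n$, let $\Pi^{[t,d]}\subseteq\C^n$ be the common zero set of all $t$-sparse polynomials of degree at most $d$ that vanish on $\Pi$. The next proposition splits an orbit into arithmetic progressions. On each of them, either a given sparse equation follows from equations of low degree, or we obtain a new equation of bounded format.

\begin{proposition}\label{prop:step}
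From $n,D,q$ and $t\ge2$ one can compute positive integers $r$ and $B$ with the following property. Let $G$ be a polynomial map over $\Q$ of degree at most $D$, let $\bb\in\Q^n$, and suppose that $(G,\bb)$ has bit size at most $h$. Let $X\subseteq\R^n$ be a set of format $q$ containing the $G$-orbit of $\bb$, and let $g$ be a real $t$-sparse polynomial vanishing on $X$.

Then every residue class modulo $r$ contains an integer $0\le k\le B$ for which the set $\Pi=\{G^{k+rj}(\bb)\mid j\in\N\}$ satisfies one of the following:
\begin{enumerate}[label=(\roman*)]
\item $g$ vanishes on $\Pi^{[t,\,Bh^{n-1}]}$;
\item $\Pi\subseteq X'\subsetneq X$ for some set $X'$ of format $B$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof, the word ``bounded'' and the notation $O(\cdot)$ refer to constants computable from $n,D,t,q$. None of them depends on $B$, which is chosen to exceed them all.

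\smallskip
\emph{Step 1: an irreducible invariant set.}
The set $S=S_{(G,X)}$ contains $\bb$ and satisfies $G(S)\subseteq S$. By Proposition~\ref{prop:stable} and Lemma~\ref{lem:components}, we can compute a bound $\delta\ge1$ on its number of irreducible components. Choose a self-map $\pi$ of the set of components such that $G(V)\subseteq\pi(V)$ for each component $V$, and put $G_1=G^{\delta!}$.

For $k\ge\delta$, the point $G^k(\bb)$ lies on a $\pi$-periodic component $V$, and then $G_1(V)\subseteq V$. The closures of the sets $G_1^j(V)$ form a descending chain of irreducible sets, which is constant as soon as two consecutive terms agree. By dimension, it is constant from $j=n$ on. Hence, for every $k\ge\delta+n\cdot\delta!$, the point $G^k(\bb)$ lies on an irreducible closed set $W\subseteq X$ such that $G_1(W)$ is a dense subset of $W$.

Let $r_1$ and $R$ be given by Corollary~\ref{cor:uniform} for the type $(n,D^{\delta!},t)$. Put $r=r_1\cdot\delta!$ and $T=G^r$. Let $N=N(n,D^r,2)$ be as in Theorem~\ref{thm:matrix}, and let $\mathcal P$ be the set that the corollary provides for this $N$. Fix a residue class modulo $r$, its least element $k\ge\delta+n\cdot\delta!$, and a corresponding set $W$. The $T$-orbit $\Pi$ of $G^k(\bb)$ lies in $W$.

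\smallskip
\emph{Step 2: the cases leading to (ii).}
Let $J$ be the set of indices $j$ such that $x_j$ is not identically zero on $W$, and put $x_J=\prod_{j\in J}x_j$. Let $\theta$ be the coefficient vector of $G_1$. Let $Q$ be the product of $x_J$ and of those polynomials $(\lc P)(\theta,\xb)$, $P\in\mathcal P$, that are not identically zero on $W$. Then $Q$ has bounded degree, and it is not identically zero on $W$ because $W$ is irreducible.

If $Q$ vanishes on $\Pi$, then (ii) holds with $X'=X\cap\V(Q)$. Otherwise, Proposition~\ref{prop:stable} shows that $Q$ is nonzero at some point of $\Pi$ of bounded index. We increase $k$ by a bounded multiple of $r$, so that $\Pi$ starts at that point. Writing $\pb_j=T^j(G^k(\bb))$, we now have $Q(\pb_0)\ne0$. The entries of $\theta$ and of $\pb_0,\dots,\pb_{N-1}$ have bit size $O(h)$.

Let $\mathcal E=\{j<N\mid x_J(\pb_j)\ne0\}$. For $j\in\mathcal E$, define the homomorphism
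\[
\chi_j:\Z^J\to\Q^*,\qquad \chi_j(v)=\pb_j^{\,v}/\pb_0^{\,v},
\]
and let $\Lambda$ be the intersection of the kernels of the $\chi_j$. For $v\in\Lambda$, the $2$-sparse polynomial $x_J\,(\xb^{v^+}-\pb_0^{\,v}\,\xb^{v^-})$ vanishes at $\pb_0,\dots,\pb_{N-1}$. By Theorem~\ref{thm:matrix}, it vanishes on $\Pi$. If one of these polynomials is not identically zero on $W$, then adding it to the equations of $X$ gives (ii). So we may assume that
\begin{equation}\label{eq:lattice}
\xb^v=\pb_0^{\,v}\quad\text{in the function field of $W$, for all }v\in\Lambda .
\end{equation}
We show that (i) then holds.

Let $M$ be the integer matrix whose rows are the finitely many nonzero linear forms $v\mapsto\ord_\ell\chi_j(v)$, for $j\in\mathcal E$ and $\ell$ prime. Its entries are $O(h)$. If $v\in2\Z^J\cap\ker M$, then each $\chi_j(v)$ is a positive rational number all of whose valuations are zero. Thus
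\begin{equation}\label{eq:even}
2\Z^J\cap\ker M\subseteq\Lambda .
\end{equation}

\smallskip
\emph{Step 3: bounding the exponents through $M$.}
Put $Z=\Pi^{[t,\,Bh^{n-1}]}$. The variables $x_j$ with $j\notin J$ vanish on $W$, and hence on $Z$. We may therefore discard the terms of $g$ that involve them. What remains is a sum of polynomials
\[
f=\sum_{i=0}^sc_i\xb^{u_i},\qquad c_i\ne0,\quad u_i\in\N^J,\quad 1\le s<t,
\]
each of which vanishes on $W$ and has no proper nonempty subsum vanishing on $W$. It suffices to prove that each such $f$ vanishes on $Z$.

Let $K$ be the function field of $W$ over $\C$. Let $\xi\in K^n$ be the tuple of coordinate functions, and let $\sigma$ be composition with $G_1$. It is an endomorphism of $K$, because $G_1(W)$ is dense in $W$. Choose a derivation $\partial$ of $K$ whose constants are exactly $\C$. For instance, take a transcendence basis $(z_l)$ over $\C$ and set $\partial z_l=\alpha_lz_l$, with $\alpha_l\in\C$ linearly independent over $\Q$. Put
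\[
w_i=u_i-u_0,\qquad y_i=-(c_i/c_0)\,\xi^{w_i}\qquad(1\le i\le s).
\]
Since $\sigma^ly_i=-(c_i/c_0)(\sigma^l\xi)^{w_i}$ for all $l$, these data form a configuration of type $(n,D^{\delta!},t)$.

Let $j\in\mathcal E$. The function $\sigma^{r_1j}y_i/y_i=T^j(\xi)^{w_i}/\xi^{w_i}$ is regular at $\pb_0$, with value $\chi_j(w_i)$. By Corollary~\ref{cor:uniform}(a), this value is a root of $P(\theta,\pb_0,Y)$ for some $P\in\mathcal P$ such that $(\lc P)(\theta,\xb)$ divides $Q$. The polynomial $P(\theta,\pb_0,Y)$ is thus nonzero. It has bounded degree, and its coefficients have bit size $O(h)$. By the rational root theorem, $\chi_j(w_i)$ has bit size $O(h)$. Therefore
\begin{equation}\label{eq:height}
\text{the entries of }Mw_i\text{ are }O(h).
\end{equation}

Suppose that $M$ has rank $n$. We claim that the entries of $w_i$ are then $O(h^{n-1})$. If $\sigma^{r_1}y_i=y_i$, then $\chi_j(w_i)=1$ for all $j\in\mathcal E$, so $Mw_i=0$ and $w_i=0$. Otherwise, Corollary~\ref{cor:uniform}(b) gives an equation $\beta\cdot w_i=-\beta_0$ with bounded integer coefficients, and necessarily $\beta\ne0$. Complete the row $\beta$ to a nonsingular matrix with $n-1$ rows of $M$. Cramer's rule and \eqref{eq:height} then prove the claim.

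\smallskip
\emph{Step 4: replacing $f$ by polynomials of low degree.}
Let $u,u'$ be any two exponents of $f$. We show that there are $\gamma\in\Q^*$ and $v,v'\in\N^J$ with entries $O(h^{n-1})$, such that $v'\le u'$ coordinatewise and
\begin{equation}\label{eq:replace}
\xb^{v'}\xb^{u}=\gamma\,\xb^{v}\xb^{u'}\quad\text{on }Z\cup W.
\end{equation}
If $M$ has rank $n$, take $v=(u-u')^+$, $v'=(u-u')^-$ and $\gamma=1$, and use the claim in Step 3.

If $M$ has rank at most $n-1$, apply Lemma~\ref{lem:small} to the matrix $(M\mid-M)$ and the vector $(u,u')$. By \eqref{eq:height}, we may take $H=O(h)$. We obtain
\[
(u,u')=(v,v')+\sum_l(z_l,z_l'),
\]
where all summands are nonnegative with entries $O(h^{n-1})$, and $z_l-z_l'\in\Lambda$ by \eqref{eq:even}. By \eqref{eq:lattice}, there are $\gamma_l\in\Q^*$ such that $\xb^{z_l}-\gamma_l\xb^{z_l'}$ vanishes on $W$. These polynomials are $t$-sparse of degree $O(h^{n-1})$, so they also vanish on $Z$. This gives \eqref{eq:replace} with $\gamma=\prod_l\gamma_l$.

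Finally, suppose that $f(\pb)\ne0$ for some $\pb\in Z$. Choose an exponent $u'$ of $f$ with $\pb^{u'}\ne0$. For $0\le i\le s$, let $v_i,v_i',\gamma_i$ be given by \eqref{eq:replace} for the pair $(u_i,u')$. Put
\[
v^*=\sum_{i=0}^sv_i',\qquad f^*=\sum_{i=0}^sc_i\gamma_i\,\xb^{v_i+v^*-v_i'} .
\]
Then $\xb^{v^*}f=\xb^{u'}f^*$ on $Z\cup W$. The polynomial $f$ vanishes on the irreducible set $W$ and $\xb^{u'}$ does not, so $f^*$ vanishes on $W$. Being $t$-sparse of degree $O(h^{n-1})$, it also vanishes on $Z$. Hence $\pb^{v^*}f(\pb)=0$. But $\pb^{v^*}\ne0$, since $v_i'\le u'$ for all $i$. This contradiction proves (i).
\end{proof}

Alternative (ii) can recur only a bounded number of times, which yields our main result.

\begin{theorem}\label{thm:degree}
From $n,D,t$ one can compute an integer $C=C(n,D,t)\ge t$ with the following property. Let $F$ be a polynomial map over $\Q$ of degree at most $D$, let $\ab\in\Q^n$, and suppose that $(F,\ab)$ has bit size at most $h$. Then every $t$-sparse invariant of $\Lo(\ab,F)$ lies in the radical of the ideal generated by the $C$-sparse invariants of degree at most $Ch^{n-1}$.
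\end{theorem}

\begin{proof}
We may assume that $t\ge2$, and it suffices to treat a real $t$-sparse invariant $g$. Write $\Pi(k,m)=\{F^{k+mj}(\ab)\mid j\in\N\}$. We build a tree of triples $(X,k,m)$ with $\Pi(k,m)\subseteq X\subseteq\V(g)$. Its root is $(\V(g),0,1)$.

Put $q_0=\max(n,t)$. Given $q_j$, let $r_j$ and $B_j$ be the constants of Proposition~\ref{prop:step} for degree $D^{q_j}$ and format $q_j$, and put $q_{j+1}=q_j(1+B_j+r_j)$. We maintain the condition that, at depth $j$, the set $X$ has format $q_j$ and $k,m\le q_j$.

At a node $(X,k,m)$ of depth $j$, apply Proposition~\ref{prop:step} to $G=F^m$ and $\bb=F^k(\ab)$. It gives $r_j$ sets $\Pi(k+mk',mr_j)$ with $k'\le B_j$, which cover all but at most $B_j$ points of $\Pi(k,m)$. We put aside these exceptional points, and also the sets that satisfy (i). Each remaining set satisfies (ii), and gives a child $(X',k+mk',mr_j)$ with $X'\subsetneq X$. This child meets the condition at depth $j+1$.

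Along a branch the sets $X$ decrease strictly. Lemma~\ref{lem:chain} therefore bounds the depth of the tree, and hence its size, by a computable function of $n,D,t$. In particular, all the pairs $(F^m,F^k(\ab))$ that occur have bit size $O(h)$, with a constant computable from $n,D,t$.

The orbit is thus the union of the sets $\Pi_1,\dots,\Pi_e$ that were put aside, where each exceptional point counts as a singleton and $e$ is computably bounded. Moreover, $g$ vanishes on every $\Pi_i^{[t,d]}$, for a common $d=O(h^{n-1})$ with $d\ge1$. For a singleton this holds because a point is cut out by $2$-sparse polynomials of degree one.

Let $\pb\in\C^n$ satisfy $g(\pb)\ne0$. For each $i$, there is a $t$-sparse polynomial of degree at most $d$ that vanishes on $\Pi_i$ but not at $\pb$. The product of these polynomials is a $t^e$-sparse invariant of degree at most $ed$ that does not vanish at $\pb$. Choose $C\ge t$ such that $t^e\le C$ and $ed\le Ch^{n-1}$ always hold. The theorem follows from Hilbert's Nullstellensatz.
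\end{proof}

The two theorems reduce the computation to linear algebra.

\begin{algorithm}[ht]
\caption{\textsf{SparseInvariants}}\label{alg:sparse}
\begin{algorithmic}[1]
\Require A polynomial map $F$ over $\Q$ of degree at most $D$, a point $\ab\in\Q^n$, and $t\ge1$.
\Ensure A finite $t$-complete set of invariants of $\Lo(\ab,F)$.
\State $C\gets C(n,D,t)$; \ $N\gets N(n,D,C)$;
\State $h\gets$ the bit size of $(F,\ab)$, rounded up; \ $d\gets Ch^{n-1}$;
\State compute $\ab_k=F^k(\ab)$ for $0\le k<N$; \ $\mathcal B\gets\emptyset$;
\For{each nonempty set $U\subset\N^n$ of at most $C$ exponents of degree at most $d$}
\State compute a basis over $\Q$ of the kernel of $(\ab_k^{\,u})_{k<N,\,u\in U}$;
\State add $\sum_{u\in U}c_u\xb^u$ to $\mathcal B$ for each vector $(c_u)$ of this basis;
\EndFor
\State \Return $\mathcal B$;
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:algorithm}
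Algorithm~\ref{alg:sparse} terminates and returns a finite $t$-complete set of invariants of $\Lo(\ab,F)$. For fixed $n,D,t$, its running time is polynomial in the bit size of $(F,\ab)$.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:matrix}, every element of $\mathcal B$ is an invariant. The same theorem shows that every $C$-sparse invariant of degree at most $d$ is a complex linear combination of elements of $\mathcal B$. So $\mathcal B$ is $t$-complete by Theorem~\ref{thm:degree}.

For fixed $n,D,t$, line 1 takes constant time. There are at most $(d+1)^{nC}$ sets $U$. Each gives a matrix of bounded size, whose entries have bit size $O(hd)$.
\end{proof}

\section{Applications and further results}

\subsection{Optimality of the degree bound}

Example~\ref{ex:intro} shows that the degree in Theorem~\ref{thm:degree} must grow linearly with $h$ when $n=2$. The exponent is sharp in every dimension, even if the generators are not required to be sparse. For $n=1$ there is nothing to prove.

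\begin{proposition}\label{prop:optimal}
Fix $n\ge2$ and let $F=(x_1^2,\dots,x_n^2)$. For every $m\ge1$ there is $\ab\in\Q^n$ of bit size $O(m)$ such that $\Lo(\ab,F)$ has a nonzero $2$-sparse invariant, but no nonzero invariant of degree less than $m^{n-1}$.
\end{proposition}

\begin{proof}
Fix distinct primes $\ell_1,\dots,\ell_{n-1}$, put $\ell_0=\ell_n=1$, and let $a_j=\ell_j^m/\ell_{j-1}$. Then $\ord_{\ell_j}(\ab^v)=mv_j-v_{j+1}$ for $v\in\Z^n$ and $1\le j<n$. So $\ab^v=1$ exactly when $v$ is an integer multiple of $w=(1,m,\dots,m^{n-1})$. In particular, $\xb^w-1$ is an invariant.

Let $g=\sum_uc_u\xb^u$ be nonzero of degree less than $m^{n-1}$. No two of its exponents differ by a nonzero multiple of $w$, so the positive numbers $\ab^u$ are distinct. For large $k$, the largest of them dominates the sum $g(F^k(\ab))=\sum_uc_u(\ab^u)^{2^k}$. Hence $g$ is not an invariant.
\end{proof}

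\subsection{Loops with guards}\label{sec:guards}

Replace the condition ``true'' by an arbitrary guard. The loop then visits the states $F^k(\ab)$ with $0\le k<\tau$, for some $\tau\in\{1,2,\dots,\infty\}$. Its invariants are the polynomials that vanish at these states.

\begin{proposition}\label{prop:guards}
For a single-path loop with any guard, Theorem~\ref{thm:matrix} holds with the first $\min(\tau,N)$ rows of $A_U(\ab)$. Theorem~\ref{thm:degree} holds with $C$ replaced by $\max(C,2^{N'})$, where $N'=N(n,D,C)$.
\end{proposition}

\begin{proof}
The first assertion is the definition if $\tau\le N$, and follows from Theorem~\ref{thm:matrix} otherwise. For the second, suppose first that $\tau\ge N'$. Then the guarded and unguarded loops have the same $C$-sparse invariants. Since $C\ge t$, Theorem~\ref{thm:degree} applies. If $\tau<N'$, the visited states form the common zero set of products of $\tau$ factors of the form $x_j-c$. These products are $2^{N'}$-sparse and have degree less than $N'$.
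\end{proof}

With these changes, Algorithm~\ref{alg:sparse} applies to every guard that can be decided at rational points. This includes Boolean combinations of polynomial equations and inequalities over $\Q$. The algorithm does not need to know whether the loop terminates.

\subsection{Sparse invariant ideals and binomial invariants}

Radicals of ideals of $\Q[\xb]$ are computable. So Theorem~\ref{thm:algorithm} turns questions about the sparse invariants of a loop into questions about an ideal with known generators.

\begin{corollary}
Given $F$ and $\ab$ over $\Q$ and an integer $t\ge1$, one can compute rational generators of a radical ideal $\mathfrak a\subseteq I_\Lo$ that has the same $t$-sparse elements as $I_\Lo$. Consequently:
\begin{enumerate}[label=(\alph*)]
\item if $I_\Lo$ is the radical of an ideal generated by $t$-sparse polynomials, then $\mathfrak a=I_\Lo$;
\item it is decidable whether $\Lo(\ab,F)$ has a nonzero invariant with at most two terms.
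\end{enumerate}
\end{corollary}

\begin{proof}
Take $\mathfrak a=\sqrt{\langle\mathcal B\rangle}$, where $\mathcal B$ is the output of Algorithm~\ref{alg:sparse}. It lies in $I_\Lo$ because $I_\Lo$ is radical, and it contains every $t$-sparse invariant. This also gives (a).

For (b), take $t=2$. By Theorem~\ref{thm:matrix}, a support that carries a nonzero invariant carries one with rational coefficients. The algorithm of Jensen, Kahle and Katth\"an \cite[Theorem~1]{JKK} decides whether an ideal of $\Q[\xb]$, given by generators, contains a nonzero binomial. Apply it to $\mathfrak a\cap\Q[\xb]$, noting that an ideal containing a monomial also contains a binomial.
\end{proof}

For $t\ge3$, we leave open whether the existence of a nonzero $t$-sparse invariant is decidable.

\end{document}
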